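# Routing a fixed number of nets in planar graphs

Claude

*Autonomous unpublished manuscript*

We consider the problem of connecting $N$ given node sets of a planar graph by pairwise edge-disjoint Steiner trees, where $N$ is fixed and the node sets may be arbitrarily large. We ask whether the problem becomes tractable when all terminals lie on the outer face, as they do in channel and switchbox routing. In general it does not: it is $\mathcal{NP}$-complete for three nets, even in subgraphs of a grid with the terminals on two opposite sides. A parity condition changes the answer. If the terminals and the nodes of odd degree lie on $r$ faces, the problem can be solved in time $m^{O(N^3\sqrt r)}$, where $m$ is the number of edges. It follows that routability of a switchbox is fixed-parameter tractable in the number of nets, whereas the weighted switchbox problem is $\mathcal{NP}$-hard for three nets and weights $0$ and $1$.

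*Key words:* Steiner tree packing, switchbox routing, planar graph, Okamura–Seymour theorem, $\mathcal{NP}$-completeness.

## 1. Introduction

In the layout of a chip, groups of pins have to be joined by wires, and no piece of a track may carry two wires. Grötschel, Martin and Weismantel [8] model this task as follows.

**Problem 1.1. (The Routing Problem)**

*Instance:*

A graph $G=(V,E)$ with $m$ edges.
A list $\mathcal N=\{T_1,\ldots,T_N\}$ of subsets of $V$.

*Problem:*

Find pairwise disjoint edge sets $S_1,\ldots,S_N$ such that $T_k$ is contained in one component of $(V,S_k)$ for every $k$, or decide that there are none.

The sets $T_k$ are the *nets*, their elements are the *terminals*, and a solution is a *routing*. In the *weighted* problem the edges have non-negative weights, and a routing of minimum total weight is sought. A *switchbox* is a complete rectangular grid with all terminals on the outer face. It is a *channel* if they lie on two opposite sides. We allow parallel edges. This covers edge capacities, since a capacity above $N+1$ can be lowered to $N$ or $N+1$ without changing its parity.

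The approach of [8] owes much to the fact that a single net on the outer face is easy, however many terminals it has. A minimum Steiner tree can then be found in polynomial time ([5]), and the Steiner partition inequalities can be separated exactly. The alternating cycle and grid inequalities of [8] go on to treat two nets at a time. This suggests a question that does not seem to have been considered: *is the routing problem with terminals on the outer face polynomially solvable for every fixed number of nets?*

The known results do not decide this. Packing two Steiner trees is $\mathcal{NP}$-complete ([11]), also in planar graphs ([1]), but there the terminals may lie anywhere. With terminals on the outer face, hardness is known for channels ([16]) and for nets with two terminals ([17]), even if all nets are copies of two pairs ([12]). These reductions need an unbounded number of nets. On the positive side, a fixed number of nets can be handled if the number of terminals is bounded ([14]) or if the treewidth is bounded ([9]). Two-terminal nets on the outer face can be routed in polynomial time if all inner nodes have even degree ([13], [6]). The node-disjoint problem is easy for terminals on one or two faces (see [19]).

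We show that the answer is no in general, and yes if the inner nodes have even degree. In section 2 we describe node sets that can be shrunk without affecting routability. Section 3 shows how to find such sets. This gives a polynomial algorithm for fixed $N$ whenever the terminals and the nodes of odd degree lie on a fixed number of faces. In section 4 we prove that, without the parity condition, three nets make the problem $\mathcal{NP}$-complete. Section 5 applies both results to switchboxes. For two nets, the weighted problem and the problem without the parity condition are not settled here.

## 2. Shrinking

In this section and the next, $G$ is connected, loopless and embedded in the sphere. We begin with some notation.

For disjoint node sets $Y,Y'$ we write $[Y:Y']$ for the set of edges between them, and we set $\delta(Y)=[Y:V\setminus Y]$. A node set is *connected* if it is non-empty and induces a connected subgraph. The graph $G/X$ arises by shrinking $X$ to one node, where loops are deleted and parallel edges are kept. A node is *free* if it has even degree and is not a terminal.

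Every routing in $G$ yields a routing in $G/X$. This is used in [8, Lemma 2.3] to transfer valid inequalities. We are interested in the converse. Let us call $X\subset V$ *linked* if

(i) $X$ and $V\setminus X$ are connected, and all nodes of $X$ are free;

(ii) $|\delta(X)|\ge 13N^2$;

(iii) every partition of $X$ into two connected sets $Y,Y'$ satisfies
$$|[Y:Y']|\ \ge\ \min\{\,7N,\ |[Y:V\setminus X]|,\ |[Y':V\setminus X]|\,\}.$$

Our tool is the theorem of Okamura and Seymour [13].

**Theorem 2.1.**
*Let $H$ be a connected plane graph with a list of pairs of nodes on its outer face. Suppose that, for every node, its degree plus the number of pairs containing it is even. Suppose further that, for every connected node set $W$ with connected complement, at most $|\delta(W)|$ pairs have exactly one node in $W$. Then the pairs can be joined by edge-disjoint paths.*

The paths can be found in polynomial time. We shall assemble trees from them, using the fact that paths with interlaced ends must meet. Since every path has two ends, terminal sets of odd size need an additional device.

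**Lemma 2.2.**
*Let a graph be embedded in a closed disc so that it meets the boundary only in nodes of degree one. Let $x_1,x_2,y_1,y_2,y_3,x_3$ be boundary nodes in this cyclic order. Let $P$, $Q$ and $R$ be edge-disjoint paths from $x_2$ to $x_3$, from $y_1$ to $y_3$ and from $x_1$ to $y_2$, respectively. Then $P\cup Q\cup R$ contains edge-disjoint Steiner trees for $\{x_1,x_2,x_3\}$ and $\{y_1,y_2,y_3\}$.*

**Proof.** The path $R$ meets both $P$ and $Q$. Let $u$ be its first node on $P\cup Q$.

Suppose $u\notin P$. Then $u$ lies on the same side of $P$ as $x_1$, while the ends of $Q$ lie on the other side. Hence $Q$ has a subpath through $u$ whose ends, and no other nodes, are on $P$. Exchange it with the subpath of $P$ between the same ends, and shorten the new $Q$ to a path. Now $u\in P$, and $u$ is still the first node of $R$ on $P\cup Q$.

Let $v$ be the last node of $R$ on the present $P\cup Q$, and let $B$ be the component of the disc minus $Q$ that contains $y_2$. We have $u\notin B$, because $x_1\notin B$ and $R$ does not meet $Q$ before $u$. If $v\notin Q$, then $v\in B$, and $P$ has a subpath through $v$ with ends on $Q$ and inner nodes in $B$. Exchange it with the corresponding subpath of $Q$. This does not remove $u$ from $P$.

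We now have edge-disjoint walks from $x_2$ to $x_3$ through $u$ and from $y_1$ to $y_3$ through $v$. Add the part of $R$ up to $u$ to the first, and the part of $R$ from $v$ on to the second. □

**Theorem 2.3.**
*Let $X$ be linked, and let the edges of $\delta(X)$ be coloured arbitrarily with $1,\ldots,N$. Then the subgraph induced by $X$ contains edge-disjoint connected subgraphs, one for each colour that occurs, such that the subgraph for colour $k$ meets all edges of colour $k$. In particular, $(G,\mathcal N)$ has a routing if and only if $(G/X,\mathcal N)$ has one.*

**Proof.** Let $H$ consist of the subgraph induced by $X$ and the edges of $\delta(X)$, where each of these edges ends in a new leaf of its colour. Since $V\setminus X$ is connected, $H$ can be embedded in a disc so that it meets the boundary exactly in the new leaves. In what follows, "leaf" refers to these nodes. It suffices to connect the leaves of each colour by edge-disjoint subgraphs of $H$.

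Two disjoint sets of leaves *cross* if they contain leaves $a,a'$ and $b,b'$, respectively, in the cyclic order $a,b,a',b'$. Two connected subgraphs that contain crossing sets have a common node.

By (ii) we may assume that colour 1 has at least $13N$ leaves. A colour with only one leaf needs no edges, and we recolour that leaf with 1.

(1) *Choice of triples.*

Consider a colour $k\ne1$ with an odd number of leaves. If it has three leaves, they form a triple. Otherwise take five of its leaves in cyclic order, and let the first, third and fifth form a triple.

Reserve 13 leaves of colour 1 for $k$, using disjoint sets for different $k$. The triple divides the boundary into three arcs, and one arc contains five reserved leaves. The first, third and fifth of these form a second triple. The two triples can be labelled as in Lemma 2.2, and we put the pairs $\{x_2,x_3\}$, $\{y_1,y_3\}$, $\{x_1,y_2\}$ on a list.

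(2) *Pairing of the remaining leaves.*

Every colour $k\neq1$ has an even number of leaves outside the triples. So has colour 1, because $|\delta(X)|$ is even by (i). Let $z_1,\ldots,z_s$ be the remaining leaves of one colour, numbered along the boundary from a fixed point. If $s=2$, add $\{z_1,z_2\}$ to the list. If $s\ge4$, add
$$\{z_1,z_3\},\qquad \{z_{2j},z_{2j+3}\}\quad(1\le j\le s/2-2),\qquad \{z_{s-2},z_s\}. \tag{2.1}$$

Consecutive pairs in (2.1) cross. Thus any paths joining these pairs have a connected union. Moreover, each triple of this colour either is the whole colour class or crosses $\{z_1,\ldots,z_s\}$, since the second and fourth of its five leaves were left over. In view of Lemma 2.2 it remains to join all listed pairs by edge-disjoint paths.

(3) *The listed pairs satisfy the hypotheses of Theorem 2.1.*

Every leaf is in exactly one pair and all other nodes have even degree. So the parity condition holds.

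Let $W$ and its complement be connected in $H$. If one of them is a single leaf, there is nothing to prove. Otherwise every leaf is on the same side as its neighbour, and the cut is $[Y:Y']$ for a partition as in (iii). The number of separated pairs is at most the number of leaves on either side.

The leaves in $W$ do not cross those outside $W$, so the two sets are divided by two points of the boundary. In the numbering of (2), each of these points lies between the ends of at most two pairs of a given colour. Step (1) contributes at most $3N$ further pairs. Hence at most $4N+3N$ pairs are separated, and (iii) gives the cut condition.

This proves the first statement. Given a routing of $(G/X,\mathcal N)$, colour each edge of $\delta(X)$ by the net that uses it, and the unused edges by 1. The subgraphs just constructed complete it to a routing in $G$. □

## 3. The algorithm

We now show that a graph of large treewidth contains a linked set, provided that the nodes which are not free lie on few faces. The plan of reducing the graph until dynamic programming applies goes back to Robertson and Seymour [14]; see [10] for edge-disjoint paths in Eulerian graphs. The width reached there depends on the number of terminals. We obtain a width that is polynomial in $N$ and logarithmic in $m$. Set
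$$q=7N,\qquad D=\lceil 4q^2\log_2 m\rceil+q+1 .$$

**Lemma 3.1.**
*Let $C_0,\ldots,C_D$ be node-disjoint cycles of $G$ that bound closed discs $\Delta_0\supset\cdots\supset\Delta_D$. Suppose that all nodes in the interior of $\Delta_0$ are free and that there are $13N^2$ edge-disjoint paths from $C_0$ to $C_D$. Then one can find in polynomial time a linked set that lies in the interior of $\Delta_0$ and contains the nodes of $C_D$.*

**Proof.** The *level* of an edge or a face is the number of discs $\Delta_i$ containing it. A face of level $j$ is incident only with edges of level $j$ or $j+1$. Put $\theta=1+1/(4q^2)$ and give an edge $e$ of level $\ell$ the weight $\omega(e)=\theta^\ell$.

Let $Z$ be the set of nodes in $\Delta_D$, and let $U$ be the set of nodes not in the interior of $\Delta_0$. Both sets are connected. By a minimum cut computation choose $X$ with $Z\subseteq X\subseteq V\setminus U$ such that $\omega(\delta(X))$ is minimal. We claim that $X$ is linked.

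(1) *$X$ satisfies (i) and (ii).*

A component of $X$ not containing $Z$, or a component of $V\setminus X$ not containing $U$, could be moved to the other side. This would lower the weight, so there is none. The nodes of $X$ are free, and each of the given paths contains an edge of $\delta(X)$.

(2) *The edges of $\delta(X)$ have level at most $D-q$.*

All edges of $\delta(U)$ have level 1, whence $\omega(\delta(X))\le m\theta$. Since $\theta^{4q^2}\ge2$, no edge of $\delta(X)$ has level above $1+4q^2\log_2m\le D-q$.

(3) *$X$ satisfies (iii).*

Let $Y,Y'$ be a partition of $X$ into connected sets, and put
$$F=[Y:Y'],\qquad I=[Y:V\setminus X],\qquad I'=[Y':V\setminus X],\qquad s=|F|.$$
We may assume that $s<q$ and that $I$ and $I'$ are non-empty. Then $Y$, $Y'$ and $V\setminus X$ are connected and pairwise adjacent. Therefore the duals of the edges in $F\cup I\cup I'$ form a plane graph with three faces, each bounded by a cycle. In other words, $F$, $I$ and $I'$ are three paths of the dual graph with the same ends.

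Let the face $f$ be one of these ends, and let $j$ be its level. By (2) we have $j\le D-q$. The first edge of a dual path from $f$ has level $j$ or $j+1$, and the levels of consecutive edges differ by at most one. Hence the edges of $F$ have level at most $j+s\le D$. The set $Z$ is connected by edges of level $D+1$, so it lies in one part, say in $Y'$. Comparing $X$ with $Y'$ we obtain
$$\omega(I)\le\omega(F)\le s\,\theta^{j+s}.$$

Suppose $|I|>s$. The first $s+1$ edges of $I$ have level at least $j-s$. It follows that $\theta^{2s}\ge1+1/s$. But
$$\theta^{2s}\le e^{s/(2q^2)}<e^{1/(2s)}\le 1+1/s,$$
a contradiction. Thus $|I|\le |F|$, as required. □

We need two standard facts on planar graphs.

(A) Given a planar graph and an integer $t$, one can find in polynomial time a $t\times t$ grid minor or a tree decomposition of width $O(t)$ ([15]; see [2, Chapter 7] for the algorithm).

(B) Given a connected bridgeless plane graph of treewidth $\kappa$, one can find in polynomial time a *sphere cut decomposition* of width $O(\kappa)$ ([18], [4]). This is a binary tree whose leaves are the edges of the graph. For each tree edge, the two resulting edge sets are separated by a simple closed curve that meets the graph in $O(\kappa)$ nodes and nowhere else.

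**Lemma 3.2.**
*In a plane graph of treewidth $\kappa$ the routing problem can be solved in time $2^{O(N\kappa)}m^{O(1)}$.*

**Proof.** We follow the method of [4]. Give every edge a parallel copy that may not be used, apply (B), and root the tree. Consider a curve of the decomposition and an assignment of the edges below it to the nets, where edges may stay unused. For each net record

- the partition of the nodes on the curve into the components formed by its edges,
- which of these components contain one of its terminals, and
- whether some component contains all its terminals.

Discard the assignment if a component with a terminal of its net neither meets the curve nor contains the whole net. Otherwise the record determines how the assignment can be completed to a routing.

The components of one net are node-disjoint subgraphs of a disc, so each partition is non-crossing. There are at most $4^s$ non-crossing partitions of $s$ points. Hence there are $2^{O(N\kappa)}$ records. The attainable records of a tree node are found by combining all pairs of attainable records of its children. □

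**Theorem 3.3.**
*Let $G$ be a plane graph in which every terminal and every node of odd degree lies on one of $r\ge1$ given faces. Then the routing problem for $N$ nets can be solved in time $m^{O(N^3\sqrt r)}$.*

**Proof.** Choose $t=O(D\sqrt r)$ such that the $t\times t$ grid contains $r+1$ square subgrids of side $3D+2$ at distance at least two from each other and from its border. Apply (A).

Suppose a grid minor is returned. The $D+1$ outermost rings of each subgrid give node-disjoint cycles $C_0,\ldots,C_D$ of $G$. Its columns give $D\ge13N^2$ disjoint paths from $C_0$ to $C_D$. Let $\Delta_i$ be the side of $C_i$ that contains the centre of the subgrid. The embedding of the grid in the sphere is unique. Hence the discs of one subgrid are nested, and those of different subgrids are disjoint.

One of the $r+1$ outermost discs contains none of the given faces. All nodes in its interior are free. Lemma 3.1 yields a linked set $X$ with $|X|\ge2$, and by Theorem 2.3 we may replace $G$ by $G/X$. The new node is free, because $|\delta(X)|$ is even. The other degrees and the given faces are unchanged. So the hypothesis is preserved and we can repeat.

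After fewer than $|V|$ rounds, (A) returns a tree decomposition of width $O(N^2\sqrt r\log m)$. Now Lemma 3.2 gives the stated bound. If a routing is found, the proof of Theorem 2.3 undoes the shrinkings in polynomial time. □

## 4. Three nets

In this section we show that the condition on the degrees cannot be dropped from Theorem 3.3, even for $r=1$ and $N=3$, unless $\mathcal P=\mathcal{NP}$.

The arrangement of clauses and variables along the two directions of a grid, with wide buffers in between, is taken from the reductions for disjoint paths ([17], [12]). The new difficulty is that wires of one net may merge, so that they have no individual destinations. We make them recognizable by the order in which the three nets follow each other.

A *run* of a sequence is a maximal block of consecutive equal entries. The following count is the bound for Davenport–Schinzel sequences of order two ([3]). It also underlies the alternating cycle inequalities of [8].

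**Lemma 4.1.**
*Let $\lambda\ge1$ pairwise disjoint connected graphs be drawn in a disc. List some of their points on the boundary in the order of one traversal, and label each point by its graph. Then the sequence of labels has at most $2\lambda-1$ runs.*

**Proof.** There is no subsequence $a,b,a,b$ with $a\neq b$. If no label has two runs, we are done. Otherwise take two closest runs with the same label. A label between them has only one run. Deleting that run lowers the number of runs by at most two, and induction applies. □

**Theorem 4.2.**
*The routing problem is $\mathcal{NP}$-complete for three disjoint nets, even if $G$ is a subgraph of a rectangular grid and all terminals lie in the first and the last column.*

**Proof.** Membership in $\mathcal{NP}$ is clear. We reduce from monotone 3-satisfiability ([7, Problem LO2]). Here each clause has at most three literals on distinct variables, and these are all positive or all negative.

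Number the clauses $c=1,\ldots,\mu$ so that the positive ones come first. Put $\varepsilon_c=1$ for a positive clause and $\varepsilon_c=0$ for a negative one. Let $g\ge\mu$ be the total number of occurrences of literals, and set
$$L=30g,\quad p=4(\mu+1)L,\quad n=3p+\mu,\quad n'=3(p-g),\quad K=n+3L+30(\mu+1).$$
Let $\alpha$ be the word of length $n$ that consists of $p$ *syllables* as follows. For $c=1,\ldots,\mu$ the syllable with number $4cL$ is $1213$ and is called *marked*. All other syllables are $123$.

The left part of $G$ has $K$ rows, numbered from the top, and contains all horizontal edges. Its first column has no vertical edges. For $i\le n$, the node in row $i$ of this column is a terminal of net $\alpha_i$. Then come a *shifter* and, for each variable, a *block* followed by another shifter.

A shifter has $K^2(K-1)$ columns with one vertical edge each. These edges run $K^2$ times through the $K-1$ pairs of adjacent rows.

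The block of a variable has four columns. For every clause $c$ in which the variable occurs, the block contains a *gate* in the rows $\rho_c+1,\ldots,\rho_c+7$, where
$$\rho_c=12cL+3L\varepsilon_c+30c .$$
Counted within the gate, the four columns contain vertical paths from row 4 to 7, from 4 to 5, from 3 to 4 and from 1 to 3, respectively (see Figure 1). A block has no other vertical edges.

```
row 1   1 ---+---+---+---+--- 1
                         |
row 2   2 ---+---+---+---*--- 2
                         |
row 3  (1)---+---+---+---+---
                     |
row 4   3 ---+---+---+---+---
             |   |
row 5   1 ---*---+---+---+---
             |
row 6   2 ---*---+---+---+--- 2
             |
row 7   3 ---+---+---+---+--- 3
```

Fig. 1. A gate, with the nets that enter and leave it.

The left part has exactly $3g$ nodes of degree four, three in each gate. They are starred in the figure, and we call them *cross nodes*.

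The right part of $G$ is a complete grid with three columns in the rows $1,\ldots,n'$. It is joined to the left part by the $n'$ horizontal edges in these rows, the *exits*. For $k=1,2,3$, the node in row $k$ of the last column is a terminal of net $k$. The size of $G$ is polynomial in $g$.

We first show that a satisfying assignment gives a routing. We start a wire at each terminal of the first column and extend the wires from left to right.

(1) *The effect of a shifter and of a gate.*

Suppose the wires entering a shifter are given non-decreasing target rows, where equal targets occur only for wires of the same net. Move the wires that have to go up, beginning with the topmost, and then those that have to go down, beginning with the lowest. This takes at most $K^2$ steps between adjacent rows, which the shifter provides. Wires with equal targets merge.

Now let the wires of two consecutive syllables, the second one unmarked, enter a gate as in Figure 1. Row 3 is empty if the first syllable is unmarked. The wire in row 4 goes down the first column and merges with the one in row 7. The wire in row 5 climbs through the other three columns to row 1, merging with the wires of net 1 that it meets. The wires $1,2,2,3$ leave the gate, and the two wires of net 2 are merged in the next shifter. We say that the first syllable has been *cancelled*, and regard the three remaining wires as those of the second.

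(2) *All marked syllables, and $g$ syllables in total, can be cancelled.*

Number the literals of each clause by $t=0,1,\ldots$ such that literal $0$ is true. Consider literal $t$ of clause $c$, and let $\tau\in\{0,1\}$ be the value of its variable. We assign to its gate the syllables with numbers $\pi$ and $\pi+1$, where
$$\pi=(4c+\varepsilon_c-\tau)L+2t .$$
These $g$ pairs are disjoint, and syllable $\pi+1$ is never marked. For $t=0$ we have $\tau=\varepsilon_c$, so syllable $\pi$ is the marked syllable of $c$.

We check that the gates of one block can be served simultaneously. The first letter of syllable $\pi$ has position $3\pi-2+\nu$ in $\alpha$, with $\nu\in\{c-1,c\}$. It has to enter in row $\rho_c+1$. Its *displacement*, that is, row minus position, is therefore
$$3L\tau+30c+3-6t-\nu .$$
Within the gate the displacement is constant, except that it grows by one after an empty third row. So all displacements at this gate lie between $3L\tau+29c-9$ and $3L\tau+29c+5$.

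The value $\tau$ is the same throughout a block. Hence the prescribed displacements are non-decreasing from top to bottom, and they lie between $0$ and $K-n$. Extend them to a non-decreasing function $d:\{1,\ldots,n\}\to\{0,\ldots,K-n\}$. The preceding shifter brings the wire of each uncancelled letter $i$ to row $i+d(i)$. The wires outside the gates pass the block horizontally.

After the last block, the last shifter brings the remaining $p-g$ syllables $123$ to the exits. Net $k$ joins its wires by column $k$ of the right part, and the wires in rows $1,2,3$ continue to the last column. This is a routing.

Conversely, suppose that a routing exists. Shrink the right part to one node, take an edge-minimal Steiner tree for each net within its edge set, and separate the right ends of the exits again. We obtain edge-disjoint forests $F_1,F_2,F_3$. Each component contains exactly one exit, whose right end we call its *root*. Its other leaves are terminals of its net.

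From now on, "terminal" refers to the first column. Each terminal is joined to a root by a unique path in its forest. We regard the forests as drawn in a rectangle, with the terminals on the left side and the roots on the right side. A node shared by two forests is a cross node, has degree two in both, and is not in the third. Let $\alpha'$ be the word formed by the nets of the roots from top to bottom. Then $|\alpha'|\le n'$.

(3) *The word $\alpha'$ does not contain three consecutive letters $121$.*

For two nets $j<k$ let $\beta_{jk}$ denote the number of runs of a word after the third letter has been deleted from it. We have $\beta_{jk}(\alpha)\ge2p$.

Let $h_{jk}$ be the number of common nodes of $F_j$ and $F_k$, and delete these nodes from $F_j$. Join the roots within each run counted by $\beta_{jk}(\alpha')$ along the right side. The two forests then form at most $\beta_{jk}(\alpha')+h_{jk}$ disjoint connected graphs, each belonging to one net. Read their terminals downwards and then their roots upwards. Lemma 4.1 gives
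$$\beta_{jk}(\alpha)+\beta_{jk}(\alpha')-1\le 2\big(\beta_{jk}(\alpha')+h_{jk}\big)-1 .$$
Thus $\beta_{jk}(\alpha')\ge2p-2h_{jk}$. Since $h_{12}+h_{13}+h_{23}\le3g$, we get
$$\beta_{12}(\alpha')+\beta_{13}(\alpha')+\beta_{23}(\alpha')\ \ge\ 6p-6g\ =\ 2n'\ \ge\ 2|\alpha'| .$$
A letter of $\alpha'$ occurs in two of the three subwords, so it must start a run in both. The last letter of $121$ would not start a run in the subword for the nets 1 and 3. This proves (3).

(4) *The forests contain $s\ge n-18g$ node-disjoint paths from terminals to roots that avoid all cross nodes.*

Delete all cross nodes from the forests. The remaining components are pairwise node-disjoint. At most three of the edges at a cross node lead away from a root, so at most $9g$ components have no root.

Let $s$ components contain both a root and a terminal. Read all terminals downwards and then these $s$ roots upwards. Consecutive letters of $\alpha$ are different, so the sequence of components has at least $n+s-1$ runs. By Lemma 4.1 we have $n+s-1\le2(s+9g)-1$, which proves (4).

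Fix such paths and call them *tracks*. For a cross node $v$ let $a(v)$ be the number of tracks that pass above $v$. A path in the complete grid between cross nodes $u$ and $v$ has a node on every track that separates them. Hence
$$|a(u)-a(v)|\le\operatorname{dist}(u,v), \tag{4.1}$$
where dist is the distance in the complete grid. In the same way, the column of a cross node $v$ in row $i$ shows that $a(v)\le i$ and $s-a(v)\le K-i$. As $K-s\le3L+78g$, this yields
$$i-3L-78g\le a(v)\le i. \tag{4.2}$$

(5) *For each clause $c$ there is a cross node $v_c$ with $|a(v_c)-12cL|\le20g$.*

The marked syllable of $c$ begins in row $o=12cL+c-3$. Let $Q$ be the last track that starts in a row $\le o$, and let $Q'$ be the first that starts in a row $\ge o+2$. Both exist, since at most $18g$ terminals do not start a track.

Suppose the closed strip bounded by $Q$ and $Q'$ contains no cross node. Then the forests are node-disjoint in the strip. If the path from a terminal to its root meets $Q$ or $Q'$, it follows that track from there on. Hence the paths of the terminals in the strip stay in the strip, and every root in the strip is reached by one of them.

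Two of these paths are disjoint unless they have the same root. So they map the terminals of the strip onto its roots in weakly monotone order, and the map preserves the nets. Consecutive terminals belong to different nets, and therefore the map is a bijection. Thus $\alpha'$ contains $121$, contrary to (3).

So there is a cross node $v_c$ between $Q$ and $Q'$. It satisfies $o-18g\le a(v_c)\le o+1$, which proves (5).

(6) *The nodes $v_c$ define a satisfying assignment.*

A cross node in a gate of clause $c'$ lies in row $12c'L+3L\varepsilon_{c'}+\eta$ for some $0\le\eta\le36g$. If $v_c$ is such a node, then (5) and (4.2) give
$$12L\,|c-c'|\le3L+98g<12L .$$
Hence $c'=c$. So $v_c$ lies in the block of a variable that occurs in $c$, and we say that $c$ *selects* this variable.

Suppose a positive clause $c$ and a negative clause $c'$ select the same variable. Then $c<c'$, and the columns of $v_c$ and $v_{c'}$ differ by at most three. Therefore
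$$\operatorname{dist}(v_c,v_{c'})\le12(c'-c)L-3L+36g+3\le12(c'-c)L-51g .$$
On the other hand, (5) gives $a(v_{c'})-a(v_c)\ge12(c'-c)L-40g$. This contradicts (4.1).

We may thus set the variables selected by positive clauses to true and all others to false. This satisfies every clause and completes the proof. □

The theorem extends to every fixed $N>3$. It suffices to add $N-3$ isolated rows, each joining the two terminals of a new net.

## 5. Switchboxes

We return to the instances that motivate [8]. All inner nodes of a switchbox are free, so Theorem 3.3 applies with $r=1$. Here a linked set can be given explicitly, and $N$ disappears from the exponent of $m$.

**Theorem 5.1.**
*The switchbox routing problem can be solved in time $2^{O(N^3)}m^{O(1)}$.*

**Proof.** If one side of the grid has fewer than $7N^2+2$ nodes, the treewidth is $O(N^2)$ and Lemma 3.2 applies. Otherwise let $X$ be the set of nodes not on the outer face. It satisfies (i) and (ii).

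Let $Y,Y'$ be a partition of $X$ with $|[Y:Y']|<7N$. Some row and some column of $X$ contain no edge of $[Y:Y']$. They intersect, so they lie in the same part, say in $Y'$. Then every row and every column of $X$ meets $Y'$. From each edge of $[Y:V\setminus X]$ walk straight into $X$ until $Y'$ is reached. These walks end with distinct edges of $[Y:Y']$, and (iii) follows.

By Theorem 2.3 we may pass to $G/X$. This graph consists of a cycle and one further node, so its treewidth is at most three. Lemma 3.2 finishes the proof. □

Weights, however, restore the full difficulty.

**Theorem 5.2.**
*For a channel with three disjoint nets and edge weights $0$ and $1$, it is $\mathcal{NP}$-complete to decide whether there is a routing of weight zero. This remains true if a routing is known to exist.*

**Proof.** Complete the graph of Theorem 4.2 to a rectangular grid. Give the old edges weight 0 and the new ones weight 1. The routings of weight zero are the routings of the original instance. The complete grid always has a routing: let the wires run straight through the rows $1,\ldots,n$ and give each net a column of its own. □

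Consequently, unless $\mathcal P=\mathcal{NP}$, the weighted problem for three nets in a channel cannot be approximated within any factor in polynomial time. Under the same assumption, no linear relaxation that can be optimized in polynomial time describes the routing polyhedron of [8] for all these instances.

Table 5.1 collects the results for plane graphs with all terminals on the outer face. A question mark denotes a case that we have not been able to decide.

**Table 5.1**

| problem | $N=1$ | $N=2$ | fixed $N\ge3$ |
|---|---|---|---|
| routing, even inner degrees | trivial | polynomial (3.3) | polynomial (3.3) |
| routing, arbitrary degrees | trivial | ? | $\mathcal{NP}$-complete (4.2) |
| weighted switchbox routing | polynomial [5] | ? | $\mathcal{NP}$-hard (5.2) |

If $N$ is part of the input, even the first line is $\mathcal{NP}$-complete ([16]). We do not know whether the exponent in Theorem 3.3 can be made independent of $N$, as it is for switchboxes.
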